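# The Iteration Complexity of Warm-Started Input-Constrained MPC

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Warm-started linear quadratic model predictive control (MPC) with input constraints begins every optimization from an inexact solution of the previous one. We determine, up to absolute constants, how many iterations per time-step this requires. Let the Hessian have its spectrum in $[\mu,L]$ with $\kappa=L/\mu\ge2$, let the optimal input sequence differ from its shifted predecessor (initially, from a given guess) by at most $\sigma$, and put $\rho=\mu\sigma^2/\varepsilon$. Accuracy $\varepsilon$ in cost at every time-step takes on the order of $1+\sqrt\kappa\ln(1+\rho^{1/4})$ iterations, and accuracy $\varepsilon$ on average takes $1+\sqrt\kappa\ln(1+\rho^{1/3})$. For $\varepsilon=L\sigma^2$ these orders are $\kappa^{1/4}$ and $\kappa^{1/6}$, whereas the usual warm-started fast gradient method needs at least $\kappa^{1/3}$ and $\kappa^{1/4}$. Two fast gradient methods running at different rates attain both bounds. The lower bounds are worst case over plants of any dimension. They hold for all deterministic methods that access the Hessian only by applying functions of it to vectors, including dual gradient methods and ADMM with scalar penalties. They also hold for communication rounds in distributed MPC, even with randomization and fully known problem data.**

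## I. Introduction

The subject of this paper is the amount of computation per sampling interval needed for model predictive control (MPC) of linear systems with quadratic costs and input constraints. An MPC controller solves a sequence of closely related problems, none of them exactly. Work done at one time-step can help at the next, but errors are inherited as well.

Richter, Jones and Morari [1], [2] showed that Nesterov's fast gradient method admits useful *a priori* iteration bounds in this setting, and they set out to quantify the benefit of warm-starting. Their warm-start bound depends on the tolerance $\varepsilon$, the condition number $\kappa$ and the largest initial residual $\delta$. Whenever $\delta\ge\varepsilon$ it is at least of order $\sqrt\kappa$, however little the solution changes between time-steps. Since $\sqrt\kappa$ is the optimal dependence for a single problem [3], one might expect it to be optimal for MPC too.

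Later work gave certificates for dual gradient methods [4], convergence rates for the alternating direction method of multipliers (ADMM) [5], and iteration counts that ensure closed-loop stability [6]. Certificates also exist for active set [7] and interior point methods [8]. These two update or recompute factorizations online and are outside the scope of this paper.

Related questions arise in time-varying optimization. If the minimizer moves by at most $\sigma$ per time-step and one gradient is available, the best attainable *distance* to the minimizer is of order $\sqrt\kappa\,\sigma$ [9]. With on the order of $\kappa$ gradients per time-step, the accumulated error in cost is bounded by the squared path length of the minimizers [10]. Errors in cost have also been bounded under restrictions on the drift of the gradient [11] and without strong convexity [12]. To our knowledge, the optimal trade-off between iterations per time-step and error in cost has not been determined.

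In this paper we determine that trade-off in terms of $\sigma$. With $I\le\sqrt\kappa$ iterations per time-step, the best residual that can be guaranteed is of order

$$\frac{\kappa L\sigma^2}{I^4}\ \text{ at every time-step},\qquad \frac{\sqrt\kappa\,L\sigma^2}{I^3}\ \text{ on average}.$$

Warm-starting can therefore beat $\sqrt\kappa$ precisely when $\mu\sigma^2$ is small compared with $\varepsilon$. In that regime, a guarantee at every time-step is more expensive than a guarantee on average, and the usual way of warm-starting is suboptimal for both.

Section II defines the class of methods and states the main theorem. Sections III and IV give the upper bounds. Section V proves matching lower bounds, for the actual closed-loop cost of time-invariant plants of large dimension with box constraints.

## II. Real-Time MPC Problem Formulation

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathbb U\subset\mathbb R^m,\tag{1}$$

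where $A$ is stable, $w_t$ is a disturbance and $\mathbb U$ is a polytope with the origin in its interior. The stage cost is $\ell(x,u)=\frac12(x^TQx+u^TRu)$ with $Q\ge0$ and $R>0$. As in [1], the terminal cost is $\frac12x^TPx$ with $A^TPA+Q=P$. Eliminating the nominal states over a horizon $N$ gives

$$J^*(x)=\min_{U\in\mathbb U^N}J(U;x),\qquad J(U;x)=\tfrac12U^T\mathscr TU+x^T\mathscr LU+\tfrac12x^T\mathscr Mx.\tag{2}$$

The minimizer is $U^*(x)$. The spectrum of $\mathscr T$ lies in $[\mu,L]$ with $\mu>0$, and $\kappa=L/\mu$. Norms are Euclidean unless marked otherwise.

At time-step $t$ the controller computes some $U_t\in\mathbb U^N$ and applies its first element. Let $S$ be the shift that deletes the first element of a sequence and appends zero. The *residual* and the *drift* are

$$r_t=J(U_t;x_t)-J^*(x_t),\qquad \sigma_t=\|U^*(x_t)-SU^*(x_{t-1})\|.$$

For an initial guess $Z_0$ we set $\sigma_0=\|U^*(x_0)-Z_0\|$. The drift includes the effects of disturbances, of the finite horizon and of errors in the applied input.

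The Lyapunov equation gives $J(SU_t;Ax_t+Bu_t)=J(U_t;x_t)-\ell(x_t,u_t)$, and hence

$$\ell(x_t,u_t)\le J^*(x_t)-J^*(x_{t+1}-w_t)+r_t.\tag{3}$$

Inexact optimization thus adds the sum of the residuals to the usual bound on closed-loop cost.

*Definition 1 (Real-Time Method):* A real-time method with budget $I$ is a deterministic rule that knows $\mu,L,N,\mathbb U$ and $Z_0$. At time-step $t$ it receives $\mathscr L^Tx_t$ and returns $U_t\in\mathbb U^N$. It accesses $\mathscr T$ only through *iterations*, each of which returns $\varphi(\mathscr T)V$ for a vector $V$ and a function $\varphi:[\mu,L]\to\mathbb R$ of its choice. It may use $I$ iterations per time-step and any fixed number $I_0$ offline, independent of the dimensions. Memory and all other computations are free.

A gradient costs one iteration. So does a step of a dual gradient method for (2), with $\varphi(s)=1/s$, or of ADMM with a scalar penalty $c$, with $\varphi(s)=1/(s+c)$. Without constraints, one iteration would solve (2) exactly.

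*Definition 2 (Iteration Complexity):* Fix $\mu,L,\sigma,\varepsilon$. Let $I_{\max}$ be the least budget $I\ge1$ with which some real-time method achieves $r_t\le\varepsilon$ for all $t$, on every problem (2) and every run with all $\sigma_t\le\sigma$. Define $I_{\rm avg}$ likewise by the requirement $\frac1T\sum_{t<T}r_t\le\varepsilon$ for all $T\ge1$.

*Theorem 1 (Complexity of Warm-Starting):* Let $\kappa\ge2$, $\sigma,\varepsilon>0$ and $\rho=\mu\sigma^2/\varepsilon$. With absolute implied constants,

$$I_{\max}=\Theta\big(1+\sqrt\kappa\,\ln(1+\rho^{1/4})\big),\qquad I_{\rm avg}=\Theta\big(1+\sqrt\kappa\,\ln(1+\rho^{1/3})\big).$$

Algorithm 2 below attains both orders using only gradients and projections.

The upper bounds are Corollary 1, and the lower bounds are completed in Section V-C.

*Remark 1:* For $\varepsilon=L\sigma^2$, one projected gradient step would suffice if the previous solution were exact. Since it is not, the true costs are of order $\kappa^{1/4}$ and $\kappa^{1/6}$.

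## III. A Fast Gradient Method for Convex Optimization

Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $z^*$ minimize $f$ over a closed convex set $\mathbb C$, with value $f^*$. We use the similar triangles variant of the fast gradient method [13]. Its analysis is known, and we include it because we need the exact form of the estimate.

**Algorithm 1** Fast Gradient Method

**Require:** $z_0$; set $\bar z_0=z_0$ and $\Gamma_0=0$. For $k=0,1,\dots$:

1. Find $\gamma>0$ with $L\gamma^2=(\Gamma_k+\gamma)(1+\mu\Gamma_k)$, and set $\Gamma_{k+1}=\Gamma_k+\gamma$.
2. $y=(\Gamma_k\bar z_k+\gamma z_k)/\Gamma_{k+1}$.
3. $z_{k+1}=\operatorname{proj}_{\mathbb C}\dfrac{(1+\mu\Gamma_k)z_k+\gamma\mu y-\gamma\nabla f(y)}{1+\mu\Gamma_{k+1}}$.
4. $\bar z_{k+1}=(\Gamma_k\bar z_k+\gamma z_{k+1})/\Gamma_{k+1}$.

*Lemma 1:* For $k\ge1$ we have $\bar z_k\in\mathbb C$ and

$$2\Gamma_k\big(f(\bar z_k)-f^*\big)+(1+\mu\Gamma_k)\|z_k-z^*\|^2\le\|z_0-z^*\|^2,\tag{4}$$

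$$\Gamma_k\ge\frac{(k+1)^2}{4L},\qquad\Gamma_{k+1}\ge(1+\kappa^{-1/2})\Gamma_k.\tag{5}$$

*Proof:* The point $\bar z_k$ is a convex combination of $z_1,\dots,z_k$, so it lies in $\mathbb C$. Let $f_y$ be the linearization of $f$ at $y$, and put

$$\psi(z)=\gamma\Big(f_y(z)+\frac\mu2\|z-y\|^2\Big)+\frac{1+\mu\Gamma_k}2\|z-z_k\|^2.$$

Since $\bar z_{k+1}-y=\gamma(z_{k+1}-z_k)/\Gamma_{k+1}$, Lipschitz continuity of the gradient and step 1 give

$$\Gamma_{k+1}f(\bar z_{k+1})\le\Gamma_kf_y(\bar z_k)+\gamma f_y(z_{k+1})+\frac{1+\mu\Gamma_k}2\|z_{k+1}-z_k\|^2\le\Gamma_kf(\bar z_k)+\psi(z_{k+1}).$$

Step 3 minimizes $\psi$ over $\mathbb C$. Strong convexity of $\psi$ and of $f$ therefore yields

$$\psi(z_{k+1})+\frac{1+\mu\Gamma_{k+1}}2\|z_{k+1}-z^*\|^2\le\psi(z^*)\le\gamma f^*+\frac{1+\mu\Gamma_k}2\|z_k-z^*\|^2.$$

Adding the two inequalities shows that the left side of (4) is nonincreasing in $k$.

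For (5), note that $\Gamma_1=1/L$. Step 1 gives $\sqrt{\Gamma_{k+1}}-\sqrt{\Gamma_k}\ge\gamma/(2\sqrt{\Gamma_{k+1}})\ge1/(2\sqrt L)$ and also $L\gamma^2\ge\mu\Gamma_k^2$. ■

## IV. Two-Rate Fast Gradient Method in MPC

### A. The Scheme

We divide a budget $I=2i$ between two runs of Algorithm 1 with $\mathbb C=\mathbb U^N$. A *background* run works on a frozen state for

$$K=\big\lceil\sqrt{12\kappa}/i\big\rceil$$

time-steps, which we call an epoch. This is the long-step idea of [9], and it keeps the distance to the solution bounded.

A *foreground* run works on the current state. It applies $\bar z_i$ but passes $z_i$ on to the next time-step. By (4), a large residual then forces a large decrease in distance, so large residuals cannot occur often.

**Algorithm 2** Two-Rate Fast Gradient Method

**Require:** $Z_0$, $i\ge1$, $\mu$, $L$. At time-step $t=0,1,\dots$:

1. If $K$ divides $t$, initialize a new background run for $J(\cdot;x_t)$ at $Z_t$.
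2. Perform $i$ iterations for $J(\cdot;x_t)$ from $Z_t$. Set $U_t=\bar z_i$ and $Z_t'=z_i$, and apply the first element of $U_t$.
3. Continue the background run for $i$ iterations. Let $Z^b$ be its current iterate $z_k$.
4. If $K$ divides $t+1$, set $Z_{t+1}=S^KZ^b$. Otherwise set $Z_{t+1}=SZ_t'$.

### B. Upper Bounds

*Proposition 1:* Let $G=9/(2\Gamma_i)\le18L/(i+1)^2$. Algorithm 2 satisfies, for every $T\ge0$,

$$r_T\le GK^2\max_{t\le T}\sigma_t^2,\qquad \sum_{t=0}^Tr_t\le G\Big(\sigma_0^2+K\sum_{t=1}^T\sigma_t^2\Big).\tag{6}$$

*Proof:* Put $D_t=\|Z_t-U^*(x_t)\|$ and $D_t'=\|Z_t'-U^*(x_t)\|$. For an epoch starting at $s\le T$, let $\Sigma_s$ be the sum of $\sigma_t$ over $s<t\le\min\{s+K,T\}$.

By (5), $\mu\Gamma_{Ki}\ge3$. So by (4) a completed background run ends within $D_s/2$ of $U^*(x_s)$. Since $\|S\|\le1$,

$$D_{s+K}\le D_s/2+\Sigma_s\qquad\text{if }s+K\le T.\tag{7}$$

Within the epoch, (4) gives $2\Gamma_ir_t+D_t'^2\le D_t^2$, and step 4 gives $D_{t+1}\le D_t'+\sigma_{t+1}$. Define $\Phi_t\ge0$ by $\Phi_t^2=2\Gamma_i\sum_{\tau=s}^tr_\tau+D_t'^2$. Then $\Phi_s\le D_s$ and

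$$\Phi_{t+1}^2\le2\Gamma_i\sum_{\tau=s}^tr_\tau+(D_t'+\sigma_{t+1})^2\le(\Phi_t+\sigma_{t+1})^2.$$

The residuals of this epoch up to time $T$ therefore sum to at most

$$(D_s+\Sigma_s)^2/(2\Gamma_i).\tag{8}$$

If all $\sigma_t\le\sigma$, then $\Sigma_s\le K\sigma$, and (7) gives $D_s\le2K\sigma$ by induction. Inserting this in (8) proves the first bound.

For the second bound, collect the $D_s$ and the $\Sigma_s$ over the epochs into vectors $D$ and $\Sigma$. By (7) and $D_0=\sigma_0$, we have $\|D\|\le\|D\|/2+(\sigma_0^2+\|\Sigma\|^2)^{1/2}$. Hence $\|D+\Sigma\|^2\le9(\sigma_0^2+\|\Sigma\|^2)$. Now sum (8) over the epochs and use $\|\Sigma\|^2\le K\sum_{t=1}^T\sigma_t^2$. ■

*Corollary 1:* If $\rho\le1$, then

$$I_{\max}\le2\big\lceil7\sqrt\kappa\,\rho^{1/4}\big\rceil,\qquad I_{\rm avg}\le2\big\lceil6\sqrt\kappa\,\rho^{1/3}\big\rceil.$$

If $\rho>1$, both are at most $2\lceil\sqrt\kappa\rceil+2\lceil2\sqrt\kappa\ln(288\rho)\rceil$.

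*Proof:* By (6) it suffices to have $GK^2\sigma^2\le\varepsilon$ and $GK\sigma^2\le\varepsilon$, respectively. With $\tau=\sqrt\kappa/i$ we have $G\sigma^2\le18\rho\varepsilon\tau^2$ and $K\le\sqrt{12}\,\tau+1$. For $\rho\le1$, substitute $\tau\le\rho^{-1/4}/7$ and $\tau\le\rho^{-1/3}/6$.

For $\rho>1$, take $i\ge k_0=\lceil\sqrt\kappa\rceil$. Then $K\le4$, and (5) gives $GK^2\sigma^2\le288\rho\varepsilon(1+\kappa^{-1/2})^{k_0-i}$. Finally, $\ln(1+\kappa^{-1/2})\ge1/(2\sqrt\kappa)$. ■

*Remark 2:* These proofs use only Lemma 1 and $\|S\|\le1$. They apply equally to non-quadratic and time-varying objectives with parameters $\mu$ and $L$.

### C. Certification in Closed Loop

The drift depends on the applied inputs, but it can be bounded in advance. Suppose that the state remains in a compact set $\mathbb X$ and the disturbance in a compact set $\mathbb W$. Let $\sigma\ge\sigma_0$ be an upper bound on

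$$\|U^*(Ax+Bu+w)-SU^*(x)\|\tag{9}$$

over $x\in\mathbb X$, $w\in\mathbb W$ and first elements $u$ of sequences with residual at most $\varepsilon$ at $x$. Maximizing (9) is a multi-level problem like the one for $\delta$ in [1].

If $GK^2\sigma^2\le\varepsilon$, then $r_t\le\varepsilon$ for all $t$ by induction. Indeed, the residual bounds before time $t$ bound the drifts up to time $t$, and (6) then bounds $r_t$.

## V. Lower Bounds for Warm-Started MPC

The construction has two phases. First, a slow disturbance moves the solution along a long chain of coupled inputs. The method cannot follow, but the cost is so flat in this direction that little is lost.

A second disturbance then presses the far end of the chain against its bound. The optimal input is already there and does not move. The method, however, must now either pay for staying away from the bound or strain the short part of the chain that it can still reach.

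### A. A Plant with Prescribed Stage Objectives

Let $F$ be a symmetric $m\times m$ matrix with spectrum in $[\mu,L]$. Take the state $x=(\zeta,\xi^0,\dots,\xi^{N-1})$ with nominal dynamics

$$\zeta^+=u-\xi^0,\qquad(\xi^k)^+=\xi^{k+1}\ \ (k<N-1),\qquad(\xi^{N-1})^+=0.$$

Choose $x^TQx=\frac\mu2\|\zeta\|^2$ and $R=F-\frac\mu2\mathrm{Id}$. This is a tracking problem with a previewed reference, and $A$ is nilpotent. Up to terms independent of $U$,

$$J(U;x)=\sum_{k<N}\Big(\tfrac12u_k^TFu_k-\tfrac\mu2(\xi^k)^Tu_k\Big).$$

Thus $\mathscr T=\operatorname{diag}(F,\dots,F)$, and the input to be applied at time $t$, called *stage* $t$, has its own objective

$$h_t(u)=\tfrac12u^TFu+g_t^Tu.$$

Disturbances on the reference can revise $g_t$ arbitrarily while stage $t$ lies within the horizon. Applied inputs do not affect later minimizers.

The *loss* at time $t$ is $h_t(u_t)-\min_{\mathbb U}h_t$, evaluated with the final value of $g_t$. It is at most $r_t$. It is also exactly the amount by which $u_t$ raises the closed-loop cost above that of exact MPC.

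### B. The Chain

For $\kappa\ge2$ and a budget $I\ge1$, put $L_0=(L-\mu)/4$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$(M,\lambda)=\begin{cases}\big(\lfloor\sqrt\kappa/(16I)\rfloor,\ L/(200I^2)\big)&\text{if }I\le\sqrt\kappa/16,\\[2pt] \big(1,\ \mu q^{2I+3}\big)&\text{otherwise.}\end{cases}\tag{10}$$

Let $j=MI+2$ and $p=j+I+1$, and let $\mathbf e_l$ denote the coordinate vectors.

*Lemma 2:* There are a symmetric tridiagonal $H\in\mathbb R^{p\times p}$ with spectrum in $[\mu,L]$, a unit vector $v$ with positive entries and a scalar $\omega$ such that $Hv=\omega\mathbf e_1$ and

$$y^THy\ge\lambda\,(y_j/v_j)^2\qquad\text{whenever }y_p=0.\tag{11}$$

*Proof:* Suppose first that $I\le\sqrt\kappa/16$, so that $\kappa\ge256$. Let $n_1=MI+1$ and $n_2=I+2$. Put $c_l=n_1^{-1/2}$ for $l<j$ and $c_l=n_2^{-1/2}$ for $l\ge j$, so that $\sum_lc_l^2=2$. Define

$$y^THy=\mu\|y\|^2+\sum_{l<p}k_l\Big(\frac{y_l}{c_l}-\frac{y_{l+1}}{c_{l+1}}\Big)^2,\qquad k_l=L_0\min\{c_l^2,c_{l+1}^2\}.$$

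Each term of the sum is at most $2L_0(y_l^2+y_{l+1}^2)$, which gives the bound on the spectrum. Define a positive decreasing sequence by

$$\bar v_p=1,\qquad\bar v_l=\bar v_{l+1}+\frac\mu{k_l}\sum_{l'>l}c_{l'}^2\bar v_{l'},$$

and let $v$ be the unit vector proportional to $(c_l\bar v_l)_l$. Substitution shows that $(Hv)_l=0$ for $l\ge2$. Moreover,

$$\frac{\bar v_1-\bar v_p}{\bar v_1}\le2\mu\sum_{l<p}\frac1{k_l}\le\frac{2\mu(n_1^2+n_2^2)}{L_0}\le\frac{104(MI)^2}{\kappa-1}\le\frac12.$$

Hence $(v_j/c_j)^2\ge1/8$. If $y_p=0$, the Cauchy–Schwarz inequality on the last $I+1$ terms gives

$$y^THy\ge\frac{L_0\,(y_j/c_j)^2}{(I+1)(I+2)}\ge\frac{L_0}{48I^2}\Big(\frac{y_j}{v_j}\Big)^2\ge\lambda\Big(\frac{y_j}{v_j}\Big)^2.$$

In the other case we use Nesterov's uniform chain [3],

$$y^THy=\mu\|y\|^2+L_0\Delta^2+L_0(1-q)y_p^2,\qquad\Delta^2=\sum_{l<p}(y_l-y_{l+1})^2,$$

whose spectrum also lies in $[\mu,L]$. Since $\mu=L_0(1-q)^2/q$, the unit vector with $v_l$ proportional to $q^l$ has $(Hv)_l=0$ for $l\ge2$. It satisfies $v_j^2\ge(1-q^2)q^{2I+2}$.

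If $y_p=0$, then $y_j^2=\sum_{l=j}^{p-1}(y_l^2-y_{l+1}^2)\le2\Delta\|y\|$, and so $y^THy\ge\sqrt{\mu L_0}\,y_j^2$. The identity $\sqrt{\mu L_0}\,(1-q^2)=\mu\sqrt q\,(1+q)\ge\mu q$ now gives (11). ■

To treat all functions of the Hessian at once, we embed $H$ in a matrix with only two eigenvalues. The next lemma is a banded form of the classical dilation of a positive contraction to a projector. We call the pair of indices $\{l,p+l\}$ *site* $l$.

*Lemma 3:* There is an orthogonal projector $\Pi\in\mathbb R^{2p\times2p}$ that couples only equal or adjacent sites, such that $H$ is the leading block of $\hat H=\mu\,\mathrm{Id}+(L-\mu)\Pi$.

*Proof:* A positive semidefinite tridiagonal matrix has bidiagonal Cholesky factors for either order of elimination, the singular case following by a limit. We can therefore write

$$(H-\mu\,\mathrm{Id})/(L-\mu)=C_1^TC_1,\qquad\mathrm{Id}-C_1C_1^T=C_2C_2^T$$

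with $C_1,C_2$ upper bidiagonal. The rows of $[C_1\ C_2]$ are orthonormal, and row $l$ involves only sites $l$ and $l+1$. Take $\Pi=[C_1\ C_2]^T[C_1\ C_2]$. ■

### C. Gradient and Splitting Methods

*Theorem 2:* Let $\kappa\ge2$, fix a real-time method with budget $I$, and let $M,\lambda$ be given by (10). Let $T>M$. Each of the following occurs for some problem (2) with box constraints, an exact initial guess and disturbances with all $\sigma_t\le\sigma$:

(a) the loss at time $M$ is at least $\lambda M^2\sigma^2/5$;

(b) the loss at every time $M\le t<T$ is at least $\lambda M\sigma^2/5$.

*Proof:* For (a), the only *driven* stage is $t=M$, and $\eta=\sigma$. For (b), all stages $M\le t<T$ are driven, and $\eta=\sigma/\sqrt M$. We show that each driven stage loses at least $\lambda M^2\eta^2/5$.

Set $N=T$ and $n_0=1+N(I_0+T(I+1))$. An integer $d>n_0$ and a number $\nu>0$ will be taken large.

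*1) The plant.* For each driven stage $t$, reserve $2p$ separate blocks of $d$ input components. Block $l$ carries a unit vector $b_l$, chosen in part 3. These vectors depend on $t$ and form the columns of $E_t\in\mathbb R^{m\times2p}$. Use the plant of Section V-A with

$$F=\mu\,\mathrm{Id}+(L-\mu)\sum_tE_t\Pi E_t^T.$$

Its only eigenvalues are $\mu$ and $L$. Thus $\varphi(\mathscr T)$ is a linear combination of $\mathrm{Id}$ and $\mathscr T$ with known coefficients, and we may assume that every iteration asks for $\mathscr TV$.

Bound the moduli of the inputs by $M\eta$ in blocks $l<p$, by $\bar u=M\eta v_p/\sqrt d$ in block $p$, and by $1$ in blocks $l>p$.

*2) The disturbances.* Fix a driven stage $t$. Let $\mathbf 1$ equal one on its blocks $l>p$ and zero elsewhere. Part 3 will ensure that every $b_l$ is orthogonal to $\mathbf 1$, and that $b_p=s/\|s\|$ for some $s\in[-1,1]^d$ with at most $n_0$ entries different from $\pm1$. Let $s'$ be $s$ with those entries set to zero. Put

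$$g_t=(\nu+\mu+LM\eta)\mathbf 1-a\,\omega\,b_1.$$

The amplitude $a$ is zero up to time $t-M$ and equals $k\eta$ at time $t-M+k$ for $0<k<M$. At time $t$ it equals $a^*=M\eta\|s\|/\sqrt d$, and we also subtract $\nu s'$ from $g_t$. For large $d$ we have $(M-1)\eta\le a^*\le M\eta$.

At each of these times the minimizer of $h_t$ is

$$u^*=a\sum_{l\le p}v_lb_l-\mathbf 1.$$

This point is feasible, its block $p$ being $(a/a^*)\bar us$. On the blocks $l>p$ it lies at the lower bound, and every entry of the gradient there is at least $\nu$. Elsewhere the gradient vanishes because $Hv=\omega\mathbf e_1$, except for the term $-\nu s'$ at time $t$. That term acts only on inputs at their bounds and has the sign required for optimality.

The minimizer of a driven stage thus moves by at most $\eta$ per time-step. At most one stage moves at a time in (a), and at most $M$ in (b), so $\sigma_t\le\sigma$. The exact initial guess $U^*(x_0)$ does not depend on the $b_l$.

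*3) Hiding the chain.* We choose the $b_l$ while the method runs, following the resisting oracle technique [14]. Keep a list containing the all-ones vector and the $N$ stage components of every query and every output so far. Before time $T$ it has at most $n_0$ members.

To *fix site* $l$ means to choose $b_l$ and $b_{p+l}$ orthogonal to the current list, which is possible since $d>n_0$. For $b_p$, take $s$ to be a vertex of the polytope of points in $[-1,1]^d$ that are orthogonal to the list. A vertex has $d$ independent active constraints, so at least $d-n_0$ of its entries equal $\pm1$.

For stage $t$, the sites are fixed in this order:

- Site $1$ is fixed at the start of time-step $t-M+1$, and site $p$ at the start of time-step $t$.
- During time-steps $t-M+1,\dots,t$, each query is listed, the next site from the left is fixed, and the query is then answered.
- During time-step $t$, the next site from the right is also fixed before each answer.
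- All remaining sites are fixed after $U_t$ has been listed.

A query is orthogonal to every site fixed after it was listed. By Lemma 3 its answer involves only the sites fixed earlier and their neighbors, all of which are fixed by then. All answers are therefore those of the final matrix $F$.

When $U_t$ is returned, only sites $1,\dots,MI+1$ and $p-I,\dots,p$ can have been fixed. Site $j$ is not among them, so $b_j^Tu_t=0$.

*4) The loss.* Let $e=u_t-u^*$ and $y=E_t^Te$, so that $y_j=-a^*v_j$. Let $e_{\rm sat}$ be the part of $e$ on the supports of $\mathbf 1$ and $s'$. Expanding $h_t$ at $u^*$ shows that the loss is at least

$$\tfrac12y^T\hat Hy+\nu\|e_{\rm sat}\|_1.$$

If the second term exceeds $\lambda M^2\eta^2$, we are done. Otherwise $\|e_{\rm sat}\|_1\le\lambda M^2\eta^2/\nu$, and

$$|y_l|\le\|e_{\rm sat}\|_1\quad(l>p),\qquad|y_p|\le\frac{\|e_{\rm sat}\|_1+2n_0\bar u}{\sqrt{d-n_0}}.$$

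As $d,\nu\to\infty$, these bounds tend to zero and $a^*\to M\eta$, uniformly in the behavior of the method. Replace the entries $y_l$ with $l\ge p$ by zero and apply (11). The triangle inequality gives

$$(y^T\hat Hy)^{1/2}\ge\sqrt\lambda\,M\eta-o(1).$$

The loss is therefore at least $\lambda M^2\eta^2/5$ for large $d$ and $\nu$. ■

*Proof of Theorem 1:* Corollary 1 gives the upper bounds. By Theorem 2 with $T=2M$, accuracy $\varepsilon$ at every time-step requires $\varepsilon\ge\lambda M^2\sigma^2/5$, and accuracy $\varepsilon$ on average requires $\varepsilon\ge\lambda M\sigma^2/10$.

If $I\le\sqrt\kappa/16$, then $M\ge\sqrt\kappa/(32I)$, and the two conditions give

$$I\ge\sqrt\kappa\,\rho^{1/4}/32\qquad\text{and}\qquad I\ge\sqrt\kappa\,\rho^{1/3}/40,$$

respectively. If $I>\sqrt\kappa/16$, either condition gives $\rho q^{5I}\le10$. Since $\ln(1/q)\le2/(\sqrt\kappa-1)\le7/\sqrt\kappa$, we then have

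$$I\ge\sqrt\kappa\,\max\{1/16,\ \ln(\rho/10)/35\}.$$

Together with $I\ge1$, each case implies the claimed order. ■

*Remark 3:* The disturbances are restricted only through the drift they cause. The last one is large but changes only Lagrange multipliers. Additional restrictions on the disturbances, or a fixed dimension, may permit better bounds.

### D. Distributed MPC

Theorem 2 relies on hiding the Hessian, and its dimension grows with $T$. In a network neither is needed.

Suppose that each input component belongs to one agent, that $\mathbb U$ is a box, and that $\mathscr T$ couples only neighboring agents. Each agent receives its own components of $\mathscr L^Tx_t$ and knows all problem data. It may compute without limit, randomize, and exchange arbitrary messages with its neighbors in $I$ synchronous rounds per time-step.

An iteration of Algorithm 2 takes one round, so Corollary 1 applies. For the converse we lay the chain along a path, as is done for static problems in [15].

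*Theorem 3:* Let $\kappa\ge2$ and $I\ge1$. For each of (a) and (b) in Theorem 2, there are a problem on a path of $p$ agents and random disturbances with all $\sigma_t\le\sigma$ such that every distributed method suffers the stated loss in expectation. In (b) this holds for all $t\ge M$. The orders in Theorem 1 are therefore also the optimal numbers of communication rounds.

*Proof:* Take $F=H$, $N=M$, $x_0=0$ and $Z_0=0$. Choose the driven stages and $\eta$ as before, now with $T=\infty$. Bound input $p$ by $M\eta v_p$ and the other inputs by $M\eta$.

Give each driven stage an independent uniform sign $\theta_t$. At time $t-M+k$, for $1\le k\le M$, set $g_t=-\theta_tk\eta\,\omega\,\mathbf e_1$. At time $t$ also subtract $\theta_t\nu\mathbf e_p$. The minimizer is $\theta_tk\eta v$, so the drift is at most $\sigma$.

The sign $\theta_t$ enters the network at agent $1$ at time $t-M+1$ and at agent $p$ at time $t$. Agent $j$ is $MI+1$ links from the former and $I+1$ links from the latter. Its input at time $t$ is therefore independent of $\theta_t$.

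With probability at least $1/2$, the error $e=u_t-\theta_tM\eta v$ thus satisfies $|e_j|\ge M\eta v_j$. The loss equals $\frac12e^THe+\nu|e_p|$. On this event it is at least $\frac12\lambda M^2\eta^2-o(1)$ as $\nu\to\infty$, by the argument of part 4 above. For large $\nu$ its expectation is at least $\lambda M^2\eta^2/5$. ■

### E. The Usual Warmstart Fast Gradient Method

The scheme of [1], with zero appended to the shifted sequence, starts at $y_0=z_0=SU_{t-1}$ and returns $U_t=z_I$, where

$$z_{k+1}=\operatorname{proj}_{\mathbb U^N}\big(y_k-\nabla J(y_k;x_t)/L\big),\qquad y_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k).$$

No sharper analysis can make this scheme match Theorem 1.

*Proposition 2:* Let $\rho\le1$. For any preassigned $\beta_k\in[0,1]$, this scheme needs $\Omega(\sqrt\kappa\,\rho^{1/6})$ iterations for accuracy $\varepsilon$ at every time-step, and $\Omega(\sqrt\kappa\,\rho^{1/4})$ for accuracy $\varepsilon$ on average.

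*Proof:* We may assume $I\le\sqrt\kappa/2$. Redefine $M=\lfloor\kappa/(4I^2)\rfloor$, $p=I+1$ and $v=p^{-1/2}(1,\dots,1)$. Take $N=M$ and

$$y^TFy=\mu\|y\|^2+L_0\sum_{l<p}(y_l-y_{l+1})^2,$$

so that $Fv=\mu v$. An additional decoupled input with weight $L$ makes both spectral bounds tight.

Start at rest, bound all inputs by $M\eta/\sqrt p$, and choose the driven stages and $\eta$ as in Theorem 3. At time $t-M+k$ set $g_t=-\mu av$ with $a=k\eta$. At time $t$ also subtract $\nu\mathbf e_p$. The minimizer is always $av$.

First omit the term $\nu\mathbf e_p$. The iterates for stage $t$ are then multiples of $v$, which we identify with their coefficients. As long as $0\le y_k\le a$, the projection is inactive and

$$0\le z_{k+1}-z_k=(y_k-z_k)+(a-y_k)/\kappa\le(k+1)a/\kappa.$$

Each time-step thus adds at most $aI^2/\kappa$. By induction, $z_k\le a/4$ and $0\le y_k\le2z_k\le a/2$ throughout the $M$ time-steps.

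Now restore the term. For large $\nu$ it holds input $p$ at its bound, but its influence does not reach input $1$ within $I$ iterations. The error $e=u_t-M\eta v$ therefore has $e_p=0$ and $|e_1|\ge3M\eta/(4\sqrt p)$. The loss is at least

$$L_0e_1^2/(2I)\ge LM^2\eta^2/(40I^2).$$

Insert $M\ge\kappa/(8I^2)$, with $\eta=\sigma$ for the first claim and $\eta=\sigma/\sqrt M$ for the second. ■

## VI. Illustrative Example

The regime $\rho\ll1$ occurs even for a scalar plant. Let $0<b\le1/9$, $\alpha=1-b^2$, $Q=R=1$ and

$$x_{t+1}=\alpha x_t+b(u_t+w_t),\qquad|u_t|\le1,\quad|w_t|\le\sqrt{2\varepsilon}.$$

The state remains in a compact interval. The gain of the plant is $1/b$, so we may take $\mu=1$ and $\kappa=1+b^{-2}$ for every $N$.

Consider first the infinite horizon. The unconstrained feedback $u=-k_*x$ has $k_*\le1$ and $bk_*\le\alpha$, by the scalar Riccati equation. It is optimal on the invariant interval $|k_*x|\le1$. The optimal input is monotone in $x$ because the value function is convex, so the constrained law is the saturation of $-k_*x$.

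Two optimal trajectories with initial difference $\Delta x_0\ge0$ therefore satisfy $|\Delta u_k|\le\Delta x_k$ and $0\le\Delta x_{k+1}\le\Delta x_k-b|\Delta u_k|$. It follows that $\sum_k\Delta u_k^2\le\Delta x_0^2/b$.

A sequence with residual at most $\varepsilon$ has an input error of at most $\sqrt{2\varepsilon}$. With the disturbance, this gives $\Delta x_0\le2b\sqrt{2\varepsilon}$, so (9) is at most $\sqrt{8b\varepsilon}$. By strong convexity and Dini's theorem, the finite-horizon minimizers converge uniformly on compact sets. Hence $\sigma=3\sqrt{b\varepsilon}$ is valid for all large $N$.

Thus $\rho=9b$, and from an initial guess within $\sigma$, Algorithm 2 is certified with $O(\kappa^{3/8})$ iterations per time-step. The warm-start certificate of [1] requires at least order $\kappa^{1/2}$ whenever $\delta\ge\varepsilon$.

Finally, the table shows the size of the constants for a general problem with $\varepsilon=L\sigma^2$. It lists sufficient budgets obtained from (6), next to the bound of [1, Prop. 3] at $\delta=\varepsilon$, its smallest value over $\delta\ge\varepsilon$. Our constants are not optimized, and the certificate for every time-step improves on [1] only for large $\kappa$.

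| $\kappa$ | Bound of [1] | Algorithm 2, every time-step | Algorithm 2, on average |
|---|---|---|---|
| $10^4$ | 69 | 78 | 36 |
| $10^6$ | 693 | 246 | 80 |
| $10^8$ | 6932 | 770 | 170 |
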